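\documentclass[11pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb,fullpage}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bc}{{\bm c}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Zivny}{\v{Z}ivn\'y}

\title{Approximate Maximization for All Tractable\\ Generalizations of Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that every generalization of submodularity on the tractable side of the dichotomy for finite-valued core constraint languages admits a constant-factor approximation for nonnegative maximization in the value oracle model. With $d$ labels the ratio is $2^{-O(d)}$. We construct tractable classes for which improving on $2^{-\Omega(d)}$ takes exponentially many queries.

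These results come from a classification of all finite posets. For nonnegative functions with decreasing differences on the powers of a connected poset, the optimal approximation ratio is $(2^r\kappa)^{-\Theta(1)}$. Here $r$ is the diameter of the comparability graph, and $\kappa$ is the smaller of the numbers of minimal and maximal elements. One algorithm, polynomial in the numbers of variables and labels, attains this bound for every poset.

We also prove that the ratio $1/2$ is already out of reach on three labels: for $\alpha$-bisubmodular functions the optimal ratio is $1/2-\Theta((1-\alpha)^2)$.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements. A set function $f$ on $V$ is \emph{submodular} if $f(X)+f(Y)\geq f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. This one inequality has two algorithmic consequences. The function can be minimized exactly in polynomial time, and, if it is nonnegative, it can be maximized within a constant factor. In the value oracle model the best factor is $1/2$, by the algorithm of Buchbinder, Feldman, Naor, and Schwartz~\cite{bfns} and the hardness result of Feige, Mirrokni, and Vondr\'ak~\cite{fmv}.

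In this paper we ask whether the two consequences still go together when each element receives a label from an arbitrary finite set $D$. Let $\omega$ be a probability distribution on operations $g:D^2\to D$ that satisfy $g(a,b)=g(b,a)$ and $g(a,a)=a$. We call $f:D^V\to\bbR$ \emph{$\omega$-submodular} if
\begin{equation}\label{eq:omega}
f(\bx)+f(\by)\geq 2\,\bbE_{g\sim\omega}[f(g(\bx,\by))]\qquad(\bx,\by\in D^V),
\end{equation}
where $g$ acts coordinatewise. In the usual terminology, $\omega$ is a binary symmetric idempotent fractional polymorphism of $f$. We say that $\omega$ is a \emph{core} if each label is the unique minimizer of some $\omega$-submodular function of one variable.

For minimization these classes give a complete answer. Thapper and \Zivny~\cite{tz} proved that, once superfluous labels are discarded, minimizing sums of functions from a fixed finite collection is polynomial-time solvable if the functions are all $\omega$-submodular for some core $\omega$, and is NP-hard otherwise. We therefore call the class defined by a core $\omega$ a \emph{tractable class}. The $k$-submodular functions~\cite{hk} and the skew-bisubmodular functions~\cite{hkp} are examples.

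Maximization has been studied one class at a time. Following Ward and \Zivny~\cite{wz}, Iwata, Tanigawa, and Yoshida~\cite{ity} obtained the ratio $1/2$ for $k$-submodular functions and $k/(2k-1)$ for monotone ones. Oshima~\cite{oshima} and Aggarwal~\cite{aggarwal} improved the first ratio for $k\geq3$, and Chen~\cite{chen} showed that the second is optimal. For skew-bisubmodular functions, \cite{ity} gives the ratio $8/25$. Gottschalk and Peis~\cite{gp} obtained $1/3$ for submodular functions on products of chains, and Niazadeh, Roughgarden, and Wang~\cite{nrw} obtained $1/2$ on products of intervals. These results suggest two questions. Can every tractable class be approximately maximized? If so, does one constant work for all of them? We answer the first question positively and the second negatively.

\begin{theorem}\label{thm:tractable}
\begin{itemize}
\item[\rm(i)] Let $\omega$ be a core on $d$ labels. For every nonnegative $\omega$-submodular function $f$, a uniformly random labeling $\bx$ satisfies $\bbE[f(\bx)]\geq 2^{-8d}\max f$.
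\item[\rm(ii)] For every odd $d\geq 3$ there is a core $\omega$ on $d$ labels such that any $3\rme^{-d/8}$-approximation algorithm for maximizing nonnegative $\omega$-submodular functions needs $\rme^{\Omega(n)}$ queries.
\end{itemize}
\end{theorem}

Thus the worst ratio of a tractable class on $d$ labels is $2^{-\Theta(d)}$. The core assumption cannot be dropped. If $D=\{0,1,2\}$ and $g(a,b)=0$ whenever $a\neq b$, then the indicator function of any single point of $\{1,2\}^V$ satisfies \eqref{eq:omega}.

Theorem~\ref{thm:tractable} does not explain why $k$-submodular functions have a ratio independent of $k$. To see what governs the ratio, we pass to a weaker property, which goes back to Topkis~\cite{topkis}. Let $(P,\preceq)$ be a finite poset of labels. A function $f:P^V\to\bbR$ has \emph{decreasing differences} if every function $h$ obtained from $f$ by fixing all but two variables satisfies
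\begin{equation}\label{eq:dd}
h(a,b')+h(b,a')\geq h(a,a')+h(b,b')\qquad(a\preceq b,\ a'\preceq b').
\end{equation}
When $P$ consists of a label $0$ below $k$ incomparable labels, this is the orthant submodularity used in~\cite{ity,wz}. We shall show that every tractable class has decreasing differences with respect to some connected poset.

Let $\rho(P)$ be the supremum of the ratios that randomized algorithms can guarantee in expectation, with polynomially many value queries, for nonnegative functions with decreasing differences on $P^V$. The \emph{comparability graph} of $P$ joins two labels if they are comparable. We call $P$ \emph{connected} if this graph is connected, and then denote its diameter by $r$. Let $\kappa$ be the smaller of the number of minimal labels and the number of maximal labels. Our main theorem determines $\log(1/\rho(P))$, for every $P$, up to an absolute constant factor.

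\begin{theorem}\label{thm:main}
Let $P$ be a finite poset with at least two labels. If $P$ is not connected, then $\rho(P)=0$. If $P$ is connected, then
\[
2^{-12r}\kappa^{-4}\ \leq\ \rho(P)\ \leq\ \min\Bigl\{\frac12,\ 3\rme^{-r/8},\ \frac1\kappa\Bigr\},
\]
and hence $(2^r\kappa)^{-12}\leq\rho(P)\leq(2^r\kappa)^{-1/17}$. The lower bound is attained in time polynomial in $n$ and $|P|$. Exceeding the upper bound by any fixed $\varepsilon>0$ needs $\rme^{\Omega(n)}$ queries.
\end{theorem}

In particular, a family of posets admits a common constant ratio if and only if both $r$ and $\kappa$ are bounded on it. If $P$ has a least label, our algorithm achieves $1/13$, however large $P$ is. This case covers submodular functions on powers of arbitrary lattices, the tree-submodular functions of Kolmogorov~\cite{kolmogorov}, and the submodular functions on modular semilattices of Hirai~\cite{hirai}. We have not optimized the constants, and the exact exponents in Theorem~\ref{thm:main} remain open.

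We add two further results. The first is a converse to Theorem~\ref{thm:tractable}(i): a core language lies on the tractable side of the Thapper--\Zivny\ dichotomy if and only if the functions it expresses can be maximized within a constant factor on every subdomain (Theorem~\ref{thm:dichotomy}). The second concerns $\alpha$-bisubmodular functions, for which the randomized greedy algorithm of~\cite{ity} has ratio $2\sqrt\alpha/(1+\sqrt\alpha)^2$. We show that its loss against $1/2$ is unavoidable up to a constant factor (Theorem~\ref{thm:skew}).

Our proofs use several known ideas. Vondr\'ak~\cite{vondraknote} observed that nonnegative submodular set functions are self-bounding, and their noise stability was studied in~\cite{ckkl,fkv}. We extend this stability to arbitrary walks in the comparability graph, and then design walks that carry an unknown optimum to an exactly uniform labeling. Our greedy step combines the element-by-element scheme of~\cite{ity,wz} with subsampling, in the spirit of~\cite{fhk}. The hardness proofs use the hidden partitions of~\cite{fmv} and the smoothing method of Vondr\'ak~\cite{vondrak}. Their main new ingredient is a function on a zigzag poset that is concave in all monotone directions and nevertheless grows exponentially.

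Section~\ref{sec:alg} gives the algorithm of Theorem~\ref{thm:main}, and Section~\ref{sec:hard} gives the inapproximability bounds. Section~\ref{sec:tractable} treats tractable classes, and Section~\ref{sec:skew} treats skew-bisubmodular functions.

\section{Approximation algorithms for functions with decreasing differences}\label{sec:alg}

Throughout this section $f:P^V\to\bbR_+$ has decreasing differences, and $P^V$ is ordered coordinatewise. We write $\bx[e\to a]$ for $\bx$ with the label of $e$ replaced by $a$, and we put $\Delta_{e,a}f(\bx)=f(\bx[e\to a])-f(\bx)$.

\subsection{Framework}

Applying \eqref{eq:dd} to one coordinate after another gives
\begin{equation}\label{eq:dr}
\Delta_{e,a}f(\bx)\geq\Delta_{e,a}f(\by)\qquad(\bx\preceq\by,\ \bx(e)=\by(e)\preceq a).
\end{equation}
By telescoping, for $\bx\preceq\by$ we get
\begin{equation}\label{eq:sum}
\sum_{e\in V}\Delta_{e,\by(e)}f(\bx)\geq f(\by)-f(\bx)\geq-f(\bx).
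\end{equation}
Condition \eqref{eq:dd} is unchanged when the order of $P$ is reversed, so \eqref{eq:sum} also holds for $\by\preceq\bx$.

A \emph{walk} is a finite sequence of labels in which consecutive labels are equal or comparable. Suppose that each element $e$ is given a walk and an independent Poisson clock of rate one. The element starts at the first label of its walk and takes a step whenever its clock rings, until it reaches the end. Let $\by_t$ be the labeling at time $t$.

\begin{lemma}\label{lem:walk}
For all $t\geq0$ we have $\bbE[f(\by_t)]\geq\rme^{-2t}f(\by_0)$. If all the walks are nondecreasing, or all are nonincreasing, then $\bbE[f(\by_t)]\geq\rme^{-t}f(\by_0)$.
\end{lemma}
\begin{proof}
The positions of the elements along their walks form a finite Markov chain. Let $\bz_t(e)$ be the next label on the walk of $e$ at time $t$, or its current label if it has reached the end. Then
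\[
\frac{d}{dt}\bbE[f(\by_t)]=\bbE\Bigl[\sum_{e\in V}\Delta_{e,\bz_t(e)}f(\by_t)\Bigr].
\]
Split the sum into the upward steps and the downward steps. By \eqref{eq:sum} each part is at least $-f(\by_t)$. Hence $\rme^{2t}\bbE[f(\by_t)]$ is nondecreasing. If one part is always empty, the same holds for $\rme^{t}\bbE[f(\by_t)]$.
\end{proof}

Walks with one step give a form of the sampling lemma of~\cite{fmv}. Suppose that $\bx\preceq\by$ or $\by\preceq\bx$, and that $\bz(e)$ is $\by(e)$ with probability $p$ and $\bx(e)$ otherwise, independently for each $e$. Taking $\rme^{-t}=1-p$, we get
\begin{equation}\label{eq:sample}
\bbE[f(\bz)]\geq(1-p)f(\bx).
\end{equation}

We would like to start the walks at an optimal solution and run them until they have forgotten it. Approximate mixing is not enough, because the errors of the $n$ coordinates accumulate. The next lemma achieves exact mixing in a time independent of $n$.

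\begin{lemma}\label{lem:mix}
Let $Q\subseteq P$. Suppose that every label of $P$ lies above or equals a label of $Q$, and that any two labels of $Q$ are joined by a walk in $Q$ with at most $\ell$ steps. Then for every $\bo\in P^V$ there is a random pair $\bx\preceq\by$ such that $\bx$ is uniform on $Q^V$ and
\[
\bbE[f(\by)]\geq(2^\ell|Q|)^{-4}f(\bo).
\]
If $Q=P$, one can take $\by=\bx$.
\end{lemma}
\begin{proof}
Fix $e\in V$. Choose $b\in Q$ with $b\preceq\bo(e)$, taking $b=\bo(e)$ if $Q=P$. For each \emph{target} $c\in Q$, fix a walk $\bo(e),b,\dots,c$ with exactly $\ell+1$ steps that stays in $Q$ after its first label. Its \emph{shadow} is the same sequence with the first label replaced by $b$.

Let $T=2\ln(2^\ell|Q|)$, and let $N$ be the number of rings of the clock by time $T$. Then
\[
\Pr[N\leq\ell]\leq2^\ell\,\bbE[2^{-N}]=2^\ell\rme^{-T/2}=1/|Q|.
\]
Let $A(c,c')$ be the probability that the shadow of the walk with target $c$ is at $c'$ at time $T$. Then $A$ is a stochastic matrix on $Q$ whose off-diagonal entries are at most $1/|Q|$. If $J$ is the matrix with all entries equal to $1/|Q|$, it follows that $I+J-A$ is stochastic as well. Let $\lambda$ be a stationary distribution of $I+J-A$. Then $\lambda A=\lambda J$, which is the uniform distribution on $Q$.

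Now draw the target of each element from its distribution $\lambda$, independently of the other targets and of the clocks. Let $\by$ and $\bx$ be the labelings given by the walks and by their shadows at time $T$. Then $\bx\preceq\by$, with equality if $Q=P$, and $\bx$ is uniform on $Q^V$. Conditioning on the targets and applying Lemma~\ref{lem:walk}, we get $\bbE[f(\by)]\geq\rme^{-2T}f(\bo)$.
\end{proof}

\subsection{A $\frac1{13}$-approximation algorithm above a given labeling}

Lemma~\ref{lem:mix} says that a good solution lies above a random point of $Q^V$. We next show how to find one, losing a factor independent of $P$. Let $V=\{1,\dots,n\}$, fix $\bx\in P^V$, and put
\[
M(\bx)=\max\{f(\by)\mid\by\succeq\bx\}.
\]
For $\bc\succeq\bx$, let $\xi(\bc)$ be the random labeling that independently gives each $e$ the label $\bc(e)$ with probability $1/3$ and the label $\bx(e)$ otherwise. Algorithm~\ref{alg:greedy} chooses $\bc$ greedily for the objective $\bbE[f(\xi(\bc))]$.

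\begin{algorithm}
\caption{}\label{alg:greedy}
\begin{algorithmic}
\REQUIRE{A function $f:P^V\to\bbR_+$ with decreasing differences, and $\bx\in P^V$.}
\ENSURE{A labeling $\bs\succeq\bx$.}
\STATE{$\bc\leftarrow\bx$ and $N\leftarrow(52n|P|)^2$.}
\FOR{$e=1,\dots,n$}
\STATE{For each $a\succeq\bx(e)$, estimate $y_{e,a}=\bbE[\Delta_{e,a}f(\xi(\bc))]$ by the mean of $N$ fresh samples.}
\STATE{$\bc(e)\leftarrow$ a label $a\succeq\bx(e)$ with the largest estimate.}
\ENDFOR
\RETURN{a fresh sample $\bs$ of $\xi(\bc)$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
The output $\bs$ of Algorithm~\ref{alg:greedy} satisfies $\bbE[f(\bs)]\geq M(\bx)/13$.
\end{theorem}
\begin{proof}
Let $\bo\succeq\bx$ attain $M=M(\bx)$. Condition on all the estimates, so that the final $\bc$ is fixed. Let $\delta_e$ be the largest estimation error in iteration $e$, and let $G=\bbE[f(\xi(\bc))]$. Iteration $e$ changes the objective by $y_{e,\bc(e)}/3$. Hence
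\begin{equation}\label{eq:gain}
G=f(\bx)+\frac13\sum_ey_{e,\bc(e)},\qquad y_{e,\bo(e)}\leq y_{e,\bc(e)}+2\delta_e.
\end{equation}

Put each element independently and uniformly into one of three sets $W_0,W_1,W_2$. Let $\bz$ agree with $\bx$ on $W_0$, with $\bc$ on $W_1$, and with $\bo$ on $W_2$. We bound $\bbE[f(\bz)]$ from both sides.

Let $\bo'$ agree with $\bo$ on $W_2$ and with $\bx$ elsewhere. By \eqref{eq:sample}, $\bbE[f(\bo')]\geq M/3$. Given $W_2$, the labeling $\bz$ arises from $\bo'$ by raising each $e\notin W_2$ to $\bc(e)$ with probability $1/2$. A second use of \eqref{eq:sample} gives $\bbE[f(\bz)]\geq M/6$.

Let $\bz'$ agree with $\bc$ on $W_1$ and with $\bx$ elsewhere. Define $\bz'_e$ in the same way from $W_1\cap\{1,\dots,e-1\}$. By \eqref{eq:sum} and \eqref{eq:dr},
\[
f(\bz)\leq f(\bz')+\sum_{e\in W_2}\Delta_{e,\bo(e)}f(\bz')\leq f(\bz')+\sum_{e\in W_2}\Delta_{e,\bo(e)}f(\bz'_e).
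\]
The labeling $\bz'_e$ is independent of the event $e\in W_2$, and it has the distribution sampled in iteration $e$. Taking expectations and using \eqref{eq:gain} with $f(\bx)\geq0$, we obtain
\[
\frac M6\leq G+\frac13\sum_ey_{e,\bo(e)}\leq2G+\frac23\sum_e\delta_e.
\]

Finally we remove the conditioning. Every sample lies in $[-M,M]$, so each estimate has expected absolute error at most $M/\sqrt N$. Thus $\bbE[\delta_e]\leq|P|M/\sqrt N=M/(52n)$, and $\bbE[f(\bs)]\geq M/12-M/156=M/13$.
\end{proof}

If $P$ has a least label, we may give it to every element of $V$, and then $M(\bx)=\max f$.

\subsection{A $2^{-12r}\kappa^{-4}$-approximation algorithm for connected posets}

By reversing the order if necessary, we may assume that $P$ has exactly $\kappa$ minimal labels. Algorithm~\ref{alg:main} draws a starting point from a small connected set containing all of them.

\begin{algorithm}
\caption{}\label{alg:main}
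\begin{algorithmic}
\REQUIRE{A connected poset $P$ and a function $f:P^V\to\bbR_+$ with decreasing differences.}
\ENSURE{A labeling $\bs\in P^V$.}
\STATE{Fix a minimal label, and join it to each minimal label by a shortest path in the comparability graph.}
\STATE{$Q\leftarrow$ the set of labels on these paths.}
\STATE{Draw $\bx$ uniformly from $Q^V$.}
\RETURN{the output $\bs$ of Algorithm~\ref{alg:greedy} on $f$ and $\bx$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $P$ be connected with $|P|\geq2$. Algorithm~\ref{alg:main} runs in time polynomial in $n$ and $|P|$, and its output satisfies $\bbE[f(\bs)]\geq2^{-12r}\kappa^{-4}\max f$.
\end{theorem}
\begin{proof}
The bound on the running time is clear. We have $|Q|\leq1+(\kappa-1)r\leq\kappa r$, and $Q$ satisfies the hypotheses of Lemma~\ref{lem:mix} with $\ell=2r$. Apply that lemma to a maximizer $\bo$. Since $M(\bx)\geq f(\by)$, Theorem~\ref{thm:greedy} gives
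\[
\bbE[f(\bs)]\geq\frac{\bbE[M(\bx)]}{13}\geq\frac{f(\bo)}{13\cdot2^{8r}\kappa^4r^4}.
\]
The statement follows from $13r^4\leq(2r)^4\leq2^{4r}$.
\end{proof}

\section{Inapproximability}\label{sec:hard}

In this section we prove the upper bounds in Theorem~\ref{thm:main}. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the poset and on $\varepsilon$, but not on $n$.

\subsection{Framework}

We need a version of the symmetry gap theorem of Vondr\'ak~\cite{vondrak} that works on posets and also controls first derivatives. We give a full proof, following his method.

Let $q\geq2$, and let $\psi_j:P\to\bbR^p$ $(j\in\bbZ_q)$ be order-preserving maps, where $\bbR^p$ is ordered coordinatewise. Define
\[
\Psi_i(a)=(\psi_{i+j}(a))_{j\in\bbZ_q}\in(\bbR^p)^q,\qquad K=\frac1q\sum_{i\in\bbZ_q}\operatorname{conv}\Psi_i(P).
\]
The polytope $K$ is invariant under cyclic shifts of the $q$ blocks. Let $\Pi z$ be the average of the cyclic shifts of $z$. Then $\Pi$ is an orthogonal projection with nonnegative entries, and $\Pi K$ is the set of points of $K$ whose blocks are all equal.

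A \emph{template} is a smooth shift-invariant function $\Phi:(\bbR^p)^q\to\bbR$ such that, on $K$, the function is nonnegative and not identically zero, and all its second partial derivatives are nonpositive. Its \emph{gap} is $\max_{\Pi K}\Phi/\max_K\Phi$.

Let $n$ be a multiple of $q$. A map $\sigma:V\to\bbZ_q$ is \emph{balanced} if it takes each value $n/q$ times. For such $\sigma$ put
\[
z_\sigma(\bx)=\frac1n\sum_{e\in V}\Psi_{\sigma(e)}(\bx(e))\in K.
\]
By rounding label frequencies, every point of $K$ is within $O(1/n)$ of some $z_\sigma(\bx)$.

\begin{lemma}\label{lem:hide}
Let $\Phi$ be a template with gap $\gamma$, and let $\varepsilon,\eta>0$. There is a smooth function $\tilde\Phi$, independent of $n$, with the following properties.
\begin{itemize}
\item[\rm(a)] All first partial derivatives of $\tilde\Phi-\Phi$ lie in $(0,\eta]$ on $K$.
\item[\rm(b)] For balanced $\sigma$, the function $f_\sigma=\tilde\Phi\circ z_\sigma$ is nonnegative and has decreasing differences.
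\item[\rm(c)] An algorithm with ratio $\gamma+\varepsilon$ on all the functions $f_\sigma$ needs $\rme^{\Omega(n)}$ queries.
\end{itemize}
\end{lemma}
\begin{proof}
Put $t=\|z-\Pi z\|$ and $R(z)=\Phi(z)-\Phi(\Pi z)$. At a point of $\Pi K$ the gradient of $\Phi$ is shift-invariant, so both $R$ and $\nabla R$ vanish there. Hence $|R|=O(t^2)$ and $\|\nabla R\|=O(t)$ on $K$.

Fix a smooth $\zeta:\bbR\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $L\geq1$ let $\chi(z)=\zeta((\ln t)/L)$, with $\chi=1$ where $t=0$. This function is smooth. It equals $1$ for $t\leq\rme^{-2L}$ and $0$ for $t\geq\rme^{-L}$. With constants independent of $L$, we have $\|\nabla\chi\|=O(1/(Lt))$ and $\|\nabla^2\chi\|=O(1/(Lt^2))$. Define
\[
\Phi_1=\Phi-\chi R=(1-\chi)\Phi+\chi\cdot(\Phi\circ\Pi).
\]
On $K$ this function is nonnegative, its value and gradient differ from those of $\Phi$ by $O(\rme^{-L})$, and
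\[
\nabla^2\Phi_1(z)=(1-\chi)\nabla^2\Phi(z)+\chi\,\Pi\,\nabla^2\Phi(\Pi z)\,\Pi+O(1/L).
\]
The first two matrices on the right have nonpositive entries.

Let $S(z)$ be the sum of all coordinates of $z$, let $S_0=\max_K|S|$, and put
\[
\tilde\Phi=\Phi_1+\frac CL\bigl(\rme^{S_0}-\rme^{-S}\bigr).
\]
On $K$ the added term is nonnegative, its first derivatives are at least $C\rme^{-S_0}/L$, and its second derivatives are at most $-C\rme^{-S_0}/L$. So for a sufficiently large $C$, independent of $L$, the second derivatives of $\tilde\Phi$ are nonpositive and the first derivatives of $\tilde\Phi-\Phi$ are positive on $K$. Now fix $L$ so large that (a) holds and
\begin{equation}\label{eq:gap}
\max_{\Pi K}\tilde\Phi\leq(\gamma+\varepsilon/2)\max_K\tilde\Phi.
\end{equation}
Since $S\circ\Pi=S$, we have $\tilde\Phi(z)=\tilde\Phi(\Pi z)$ whenever $t\leq\rme^{-2L}$.

For (b), raising the labels of two elements adds nonnegative vectors $v$ and $v'$ to $z_\sigma$. The resulting mixed difference of $f_\sigma$ is an average of $v^\top\nabla^2\tilde\Phi\,v'$ over a parallelogram in $K$, and so it is nonpositive.

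For (c), split $V$ into groups of size $q$, and let $\sigma$ be an independent uniformly random bijection to $\bbZ_q$ on each group. For fixed $\bx$, the point $\Pi z_\sigma(\bx)$ does not depend on $\sigma$ and equals $\bbE[z_\sigma(\bx)]$. Put $f_*(\bx)=\tilde\Phi(\Pi z_\sigma(\bx))$. Hoeffding's inequality, applied to each coordinate of $z_\sigma(\bx)$, gives $\Pr[f_\sigma(\bx)\neq f_*(\bx)]\leq\rme^{-\Omega(n)}$.

Take an algorithm that makes at most $N$ queries, fix its random bits, and run it on $f_*$. Except with probability $(N+1)\rme^{-\Omega(n)}$, the function $f_\sigma$ agrees with $f_*$ at all the queries and at the output. In that case the run on $f_\sigma$ is identical. By \eqref{eq:gap}, for some $\sigma$ the expected value of the output is at most
\[
\bigl(\gamma+\varepsilon/2+(N+1)\rme^{-\Omega(n)}\bigr)\max_K\tilde\Phi.
\]
As $\max f_\sigma\geq\max_K\tilde\Phi-O(1/n)$, this proves (c).
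\end{proof}

\subsection{A template on a fence}

The \emph{fence} $F_m$ is the poset on $\{-m,\dots,m\}$ in which each even integer lies below its odd neighbors, and there are no other relations. Take $p=q=2$, write $a_+=\max\{a,0\}$, and set
\[
\psi_0(a)=\bigl(\lceil a_+/2\rceil,\,-\lfloor a_+/2\rfloor\bigr),\qquad\psi_1(a)=\psi_0(-a).
\]
These maps preserve the order. Indeed, for $i\geq0$, going up from $2i$ to $2i+1$ adds $(1,0)$ to $\psi_0$, and going up from $2i+2$ to $2i+1$ adds $(0,1)$. Write the two blocks of $z$ as $(A_0,-B_0)$ and $(A_1,-B_1)$. On $K$ we have
\begin{equation}\label{eq:strip}
A_j,B_j\geq0,\qquad0\leq A_j-B_j\leq1,\qquad A_0+B_0+A_1+B_1\leq m.
\end{equation}
So each block lies in a long thin strip. Concavity across the strip can compensate for exponential growth along it. Define
\[
\Phi=H(A_0,B_0)+H(A_1,B_1),\qquad H(A,B)=\rme^{(A+B)/2}\,h(A-B),\qquad h(u)=3+u(1-u).
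\]

\begin{lemma}\label{lem:fence}
The function $\Phi$ is a template with gap at most $\frac{13}6\rme^{-m/4}$. On $K$, its derivatives with respect to $A_0,B_0,A_1,B_1$ lie in $[\frac12,\frac{21}8\rme^{m/2}]$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $3\leq h\leq13/4$, $|h'|\leq1$, and $h''=-2$. With $E=\rme^{(A+B)/2}$,
\begin{gather*}
H_A=E(h/2+h'),\qquad H_B=E(h/2-h'),\\
H_{AA}=E(h/4+h'-2)<0,\qquad H_{BB}=E(h/4-h'-2)<0,\qquad H_{AB}=E(h/4+2)>0.
\end{gather*}
The first line and \eqref{eq:strip} give the bounds on the first derivatives. The coordinates of $z$ are $A_j$ and $-B_j$, so the second line shows that $\Phi$ is a template.

On $\Pi K$ we have $A_j+B_j\leq m/2$, and hence $\Phi\leq\frac{13}2\rme^{m/4}$. The point $z^*=(\Psi_0(m)+\Psi_1(-m))/2$ of $K$ has $A_0+B_0=m$, and hence $\Phi(z^*)\geq3\rme^{m/2}$.
\end{proof}

\subsection{Bounds for arbitrary posets}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
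The lower bound is Theorem~\ref{thm:alg}. By Lemma~\ref{lem:hide}, each upper bound follows from a template with the corresponding gap.

\begin{claim}\label{clm:diam}
Let $m\geq1$. If two labels have distance at least $2m+1$, possibly infinite, in the comparability graph, then $P$ or its reverse has a template with gap at most $\frac{13}6\rme^{-m/4}$.
\end{claim}
\begin{proof}
Let $a$ and $a'$ be the two labels, and let $I_0=\{c\mid c\preceq a\}$. Let $I_{j+1}$ be the upward closure of $I_j$ for even $j$, and its downward closure for odd $j$. All labels in $I_j$ are within distance $j+1$ of $a$, so $a'\notin I_{2m-1}$. Let $\phi(c)$ be the least $j<2m$ with $c\in I_j$, and let $\phi(c)=2m$ if there is none. Then $\phi(a)=0$ and $\phi(a')=2m$.

Suppose that $c\prec c'$. If $j=\phi(c)<\phi(c')$, then $I_j$ is not upward closed, so $j$ is even and $\phi(c')=j+1$. If $j=\phi(c')<\phi(c)$, then likewise $j$ is odd and $\phi(c)=j+1$. Thus $\phi-m$ is a map from $P$ to $F_m$ that preserves the order for even $m$ and reverses it for odd $m$. In the latter case we reverse $P$.

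Compose the maps $\psi_j$ of the fence with $\phi-m$. The new polytope is contained in the old one. It still contains $z^*$, because $m$ and $-m$ are in the image. Hence the estimates of Lemma~\ref{lem:fence} remain valid.
\end{proof}

Reversing $P$ does not change the class of functions. If $P$ is not connected, Claim~\ref{clm:diam} applies for every $m$, and so $\rho(P)=0$. Assume from now on that $P$ is connected. For $r\geq3$, the choice $m=\lfloor(r-1)/2\rfloor\geq(r-2)/2$ gives a gap of at most $\frac{13}6\rme^{1/4}\rme^{-r/8}<3\rme^{-r/8}$. For $r\leq2$ the bound $3\rme^{-r/8}$ exceeds one.

\begin{claim}
If $\kappa\geq2$, then $P$ has a template with gap at most $1/\kappa$.
\end{claim}
\begin{proof}
Let $q=\kappa$, and choose distinct maximal labels $a_j$ and distinct minimal labels $b_j$ for $j\in\bbZ_q$. Since $P$ is connected, no label is both maximal and minimal. The maps $\psi_j(c)=({\bf1}[c=a_j],-{\bf1}[c=b_j])$ preserve the order. Write the blocks of $z$ as $(u_j,-v_j)$. On $K$ we have $u_j,v_j\geq0$ and $\sum_j(u_j+v_j)\leq1$.

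The function $\Phi=\sum_ju_jv_j$ is a template, and it is at most $1/(4\kappa)$ on $\Pi K$. At the point $\frac1{2q}\sum_i(\Psi_i(a_i)+\Psi_i(b_i))$ we have $u_0=v_0=1/2$, and so $\Phi=1/4$.
\end{proof}

The bound $1/2$ comes from the cut function, as in~\cite{fmv}. Take $q=2$, $p=1$, a maximal label $a$, and the maps $\psi_0(c)=2\cdot{\bf1}[c=a]$ and $\psi_1=0$. Then $K=[0,1]^2$, and $z_0+z_1-2z_0z_1$ is a template with gap $1/2$.

Multiplying powers of the three bounds, we conclude that $\rho(P)^{17}\leq2^{-10}(3\rme^{-r/8})^6\kappa^{-1}\leq2^{-r}\kappa^{-1}$.
\end{proof}

\section{Approximability of tractable classes}\label{sec:tractable}

In this section we prove Theorem~\ref{thm:tractable} and the converse of its first part.

\subsection{A constant-factor approximation for every tractable class}

The graph in the next proof, and the fact that it is connected, are due to Thapper and \Zivny~\cite{tz}. We include a short argument for our setting.

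\begin{lemma}\label{lem:order}
For every core $\omega$ on $D$, there is a connected partial order on $D$ with respect to which all $\omega$-submodular functions have decreasing differences.
\end{lemma}
\begin{proof}
Let $U$ be the convex cone of $\omega$-submodular functions of one variable, and let $u_a\in U$ have the unique minimizer $a$. Call a pair $\{a,b\}$ of distinct labels an \emph{edge} if it is the set of minimizers of some $u\in U$.

We first show that the edges connect $D$. For distinct $a,b,c$, the equations $u(a)=u(b)=u(c)$ define a subspace of codimension two in the span of $U$. Otherwise there would be a nontrivial identity $\lambda_au(a)+\lambda_bu(b)+\lambda_cu(c)=0$ on $U$ with $\lambda_a+\lambda_b+\lambda_c=0$. After renaming the labels and changing the sign we would have $\lambda_a>0\geq\lambda_b,\lambda_c$, and $u_a$ would violate the identity.

Remove these finitely many subspaces from the relative interior of $U$. The remaining set $U'$ is connected and dense in $U$. The minimizers of any $u\in U'$ form a single label or an edge, so they lie in one component of the graph. A small perturbation of $u$ creates no new minimizer. Hence this component is locally constant on $U'$, and therefore constant. As $U'$ contains functions close to each $u_a$, the graph is connected.

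Let $\{a,b\}$ be an edge, witnessed by $u$. Applying \eqref{eq:omega} to $u$ shows that $g(a,b)\in\{a,b\}$ with probability one. Applying it to $u_a$ and $u_b$ shows that each of the two values has probability at most $1/2$, and hence exactly $1/2$.

Fix a spanning tree of the graph and an operation $g_0$ in the support of $\omega$. For each tree edge $\{a,b\}$ with $g_0(a,b)=a$, put $a\prec b$. The transitive closure is a connected partial order.

Let $a\prec b$ and $a'\prec b'$ be tree edges. The pair $(g(a,b),g(a',b'))$ has uniform marginals. So it takes each of the values $(a,a')$ and $(b,b')$ with some probability $p$, and each of the other two values with probability $1/2-p$. We have $p>0$ because of $g_0$. Let $h$ be obtained from an $\omega$-submodular function by fixing all but two variables. Since $g(c,c)=c$, the function $h$ is $\omega$-submodular. Since $g$ is symmetric,
\[
h(a,b')+h(b,a')\geq2p\bigl(h(a,a')+h(b,b')\bigr)+(1-2p)\bigl(h(a,b')+h(b,a')\bigr).
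\]
This is \eqref{eq:dd} for tree edges. Summing it over the pairs of edges of two increasing paths gives \eqref{eq:dd} in general.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tractable}(i)]
Order $D$ as in Lemma~\ref{lem:order}, and apply Lemma~\ref{lem:mix} with $Q=D$ and $\ell=d-1$. A uniformly random labeling has ratio at least $(2^{d-1}d)^{-4}\geq2^{-8d}$.
\end{proof}

\subsection{Tractable classes with exponentially small ratio}\label{sec:line}

We now place the hard functions on the fence inside a tractable class. Identify the labels of $F_m$ with real numbers $t_{-m}<\dots<t_m$. A point $\tau\in[t_{-m},t_m]$ can be written as $(1-p)a+pb$, where $a\prec b$ are neighboring labels and $p\in[0,1]$. For $\theta\in(0,1)$, let $[\tau]_\theta$ be $b$ if $\theta<p$ and $a$ otherwise. Each label is rounded to itself, so this is well defined. Let $\omega$ be the distribution of the operation
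\[
g_\theta(a,b)=\bigl[(a+b)/2\bigr]_\theta
\]
for uniform $\theta$. These operations are symmetric and idempotent. The next lemma is a weighted fence version of known convexity results for Lov\'asz extensions, given for skew-bisubmodular functions in~\cite{fty,hkr} and for L-convex functions in~\cite{hirai}.

\begin{lemma}\label{lem:line}
If $f$ has decreasing differences on the fence and is convex in each variable with respect to the positions $t_j$, then $f$ is $\omega$-submodular. In particular, $\omega$ is a core.
\end{lemma}
\begin{proof}
For $\tau\in[t_{-m},t_m]^V$ let $\hat f(\tau)=\int_0^1f([\tau]_\theta)\,d\theta$, where all coordinates are rounded with the same $\theta$. This is a continuous extension of $f$. Inequality \eqref{eq:omega} says that $f(\bx)+f(\by)\geq2\hat f((\bx+\by)/2)$, so it is enough to prove that $\hat f$ is convex.

A \emph{cell} is a product of closed intervals between neighboring labels. On the vertices of a cell, $f$ is a submodular set function by \eqref{eq:dd}. In the affine coordinates $p$, the function $\hat f$ is its Lov\'asz extension. Hence $\hat f$ is convex on each cell~\cite{lovasz}.

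By continuity it suffices to check convexity on generic segments, which pass between cells only at points $\tau^*$ where exactly one coordinate $\tau^*(e)$ is a label $a$. Suppose that $a$ lies below its two neighbors. For $\tau$ near $\tau^*$, we have $[\tau(e)]_\theta\neq a$ only for $\theta$ near $0$. For such $\theta$ every other coordinate is rounded to the $\prec$-larger end of its interval. If $a$ lies above its neighbors, the same holds with $\theta$ near $1$ and the $\prec$-smaller ends.

In either case let $u$ be the function of the label of $e$ obtained from $f$ by fixing the other coordinates at these ends, and let $\hat u$ be its piecewise linear interpolation. Near $\tau^*$ we have
\[
\hat f(\tau)=\hat f(\tau[e\to a])+\hat u(\tau(e))-u(a).
\]
The first term is convex because $\tau[e\to a]$ stays in one cell, and $\hat u$ is convex by assumption. Thus $\hat f$ is locally convex along generic segments, and therefore convex.

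Finally, $x\mapsto|x-a|$ is convex and has the unique minimizer $a$. So $\omega$ is a core.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tractable}(ii)]
Let $d=2m+1$ and $\Lambda=12\cdot2^m$. Choose the positions by $t_0=0$, $t_j-t_{j-1}=\Lambda^{-j}$, and $t_{-j}=-t_j$ for $1\leq j\leq m$. The template of Lemma~\ref{lem:fence} has gap $\gamma\leq\frac{13}6\rme^{-(d-1)/8}<3\rme^{-d/8}$. Apply Lemma~\ref{lem:hide} with $\eta=1/4$ and $\varepsilon=3\rme^{-d/8}-\gamma$. By Lemma~\ref{lem:line}, it remains to check that each $f_\sigma$ is convex in each variable.

Moving the label of one element one step away from $t_0$ adds $1/n$ to exactly one of $A_0,B_0,A_1,B_1$. By Lemmas~\ref{lem:fence} and~\ref{lem:hide}(a), this increases $f_\sigma$ by an amount between $1/(4n)$ and $3\cdot2^m/n$. These two bounds differ by the factor $\Lambda$, and each outward step is $\Lambda$ times shorter than the previous one. Hence the outward slopes are positive and nondecreasing on both sides of $t_0$, which is the required convexity.
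\end{proof}

\subsection{A dichotomy}

A \emph{language} $\Gamma$ is a finite set of rational-valued functions on powers of $D$. An \emph{instance} is a sum of functions from $\Gamma$, applied to tuples of variables, with nonnegative rational weights. The language is a \emph{core} if, for each label, there is an instance all of whose minimizers use that label.

Let $\mathcal F$ be the class of functions obtained from instances by fixing some variables, minimizing over some others, and adding a rational constant. For a core language we use the following facts from \cite[Proposition~3, Theorems~5 and~6, and Corollary~1]{tz}, the first of which is due to~\cite{hkp}. Each label $a$ is the unique minimizer of a one-variable function $u_a\in\mathcal F$. Moreover, exactly one of the following holds.
\begin{itemize}
\item[(T)] For some $\omega$, all functions in $\Gamma$, and hence in $\mathcal F$, are $\omega$-submodular. Instances can then be minimized in polynomial time.
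\item[(H)] For some distinct labels $a,b$, the class $\mathcal F$ contains a two-variable function $h$ whose minimizers are exactly $(a,b)$ and $(b,a)$. Minimizing instances is then NP-hard.
\end{itemize}
A \emph{subdomain} is the set $S$ of minimizers of a one-variable function in $\mathcal F$. In particular $D$ is a subdomain. Let $\mathcal F_S$ consist of the functions in $\mathcal F$ with all variables restricted to $S$.

\begin{theorem}\label{thm:dichotomy}
A core language satisfies {\rm(T)} if and only if, for every subdomain $S$, the nonnegative functions in $\mathcal F_S$ can be maximized within a constant factor by polynomially many value queries on $S^V$.
\end{theorem}
\begin{proof}
Suppose (T), and let $S$ be the set of minimizers of $u\in\mathcal F$. By \eqref{eq:omega} for $u$, the set $S$ is closed under all operations in the support of $\omega$. The functions $u_a$ show that the restriction of $\omega$ to $S$ is a core. So Theorem~\ref{thm:tractable}(i) applies.

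Suppose (H). Then $S=\{a,b\}$ is the set of minimizers of $u(x)=\min_yh(x,y)$. Identify $S$ with $\{0,1\}$. The class $\mathcal F_S$ is closed under minimizing a variable $y$ over $S$, because we can add a large multiple of $u(y)-\min u$ and then minimize over $D$. It contains all rational affine functions, by $u_a$ and $u_b$. On $S^2$ the function $h$ is an affine function plus a positive multiple of $xy$. Hence $\mathcal F_S$ contains $xy$, and then also $(1-x)y=\min_{z\in S}\{zy+(x+z-1)^2\}$. For every $\bo\in S^V$ it therefore contains
\[
\min_{\by\in S^V}\Bigl\{\sum_e\by(e)\,{\bf1}[\bx(e)=\bo(e)]+\Bigl(\sum_e\by(e)-1\Bigr)^2\Bigr\}={\bf1}[\bx=\bo].
\]
For uniformly random $\bo$, an algorithm with $N$ queries obtains expected value at most $(N+1)2^{-n}$, whereas the maximum is $1$.
\end{proof}

\section{Inapproximability for skew-bisubmodular functions}\label{sec:skew}

Let $\alpha\in(0,1]$, and let $P=\{0,1,2\}$ with $0\prec1$ and $0\prec2$. This is the fence $F_1$. Place the labels $2,0,1$ at the positions $-\alpha,0,1$, and consider the operations $g_\theta$ of Section~\ref{sec:line}. For $\theta\geq1/2$ we get the meet $\sqcap$. For $\theta<1/2$ we get an operation that returns the larger of two comparable labels. It sends $(1,2)$ to $1$ if $\theta<(1-\alpha)/2$ and to $0$ otherwise, and we denote it by $\dot\sqcup$ and $\sqcup$, respectively. Then \eqref{eq:omega} reads
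\[
f(\bx)+f(\by)\geq f(\bx\sqcap\by)+\alpha f(\bx\sqcup\by)+(1-\alpha)f(\bx\mathbin{\dot\sqcup}\by),
\]
which is the definition of an \emph{$\alpha$-bisubmodular} function~\cite{hkp}. Let $\rho_\alpha$ be the optimal ratio for maximizing nonnegative $\alpha$-bisubmodular functions with polynomially many queries.

\begin{theorem}\label{thm:skew}
For every $\alpha\in(0,1]$,
\[
\frac12-\frac{(1-\alpha)^2}{2(1+\sqrt\alpha)^4}\ \leq\ \rho_\alpha\ \leq\ \frac12-\frac{(1-\alpha)^2}{176}.
\]
In particular $\rho_\alpha=1/2$ if and only if $\alpha=1$.
\end{theorem}
\begin{proof}
The lower bound equals the ratio $2\sqrt\alpha/(1+\sqrt\alpha)^2$ of~\cite{ity}. For the upper bound take $p=q=2$, $\psi_0(a)=2({\bf1}[a=1],{\bf1}[a=2])$, and $\psi_1=0$. Then $K$ consists of the points with blocks $(u_j,v_j)$ such that $u_j,v_j\geq0$ and $u_j+v_j\leq1$. Put $c=(1-\alpha)/2$, $\beta=c/5$, and $G(u,v)=v-u(v+cv^2)$. Define
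\[
\Phi=\frac{(u_0+u_1-2u_0u_1)+\alpha(v_0+v_1-2v_0v_1)}{1+\alpha}+\beta G(u_0,v_0)+\beta G(u_1,v_1).
\]
All second partial derivatives of $\Phi$ are nonpositive on $K$. Also $G(u,v)\geq G(1-v,v)=v^2(1-c+cv)\geq0$ there. So $\Phi$ is a template. Using $u_j\leq1-v_j$ and $2c=1-\alpha$, we find that on $K$
\begin{equation}\label{eq:pair}
\alpha\frac{\partial\Phi}{\partial u_j}+\frac{\partial\Phi}{\partial v_j}\geq\frac{2\alpha(1-u_{1-j}-v_{1-j})}{1+\alpha}+\beta(2-\alpha)cv_j^2\geq0.
\end{equation}

Apply Lemma~\ref{lem:hide} with $\eta=1$. By (a) and compactness, the left side of \eqref{eq:pair} for $\tilde\Phi$ is at least some constant $\delta>0$ on $K$. Whenever $\bx(e)=0$, Taylor's theorem gives
\[
\alpha\Delta_{e,1}f_\sigma(\bx)+\Delta_{e,2}f_\sigma(\bx)\geq2\delta/n-O(1/n^2),
\]
which is nonnegative for large $n$. This is convexity in each variable for the positions $-\alpha,0,1$. So $f_\sigma$ is $\alpha$-bisubmodular by Lemma~\ref{lem:line}, and $\rho_\alpha$ is at most the gap of $\Phi$.

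At the point with blocks $(1,0)$ and $(0,1)$ we have $\Phi=1+\beta$. By \eqref{eq:pair}, the maximum over $\Pi K$ is attained where $u_j+v_j=1$. Writing $v_j=(1+w)/2$ with $|w|\leq1$ there, and using $\beta\leq1/10$ and $c\leq1/2$, we get
\begin{align*}
2\Phi-(1+\beta)&=-\frac{\beta c}2+\beta\Bigl(2-\frac c2\Bigr)w-\Bigl(1-\beta-\frac{\beta c}2(1+w)\Bigr)w^2\\
&\leq-\frac{\beta c}2+2\beta|w|-\frac45w^2\leq-\frac{\beta c}2+\frac{5\beta^2}4=-\frac{c^2}{20}.
\end{align*}
Hence the gap is at most $\frac12-\frac{c^2}{40(1+\beta)}\leq\frac12-\frac{(1-\alpha)^2}{176}$.
\end{proof}

\end{document}
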